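# Zero-Sum Games between Large-Population Teams: Sharp Suboptimality Rates against Opponents of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns finite-horizon zero-sum games between teams of $N_1$ and $N_2$ agents, with finite state and action spaces and Lipschitz mean-field coupling. The first team's loss is measured against the finite-population lower value given by backward induction, with agents randomizing independently. Guan, Afshari and Tsiotras obtained an identical team strategy with loss $O(\min\{N_1,N_2\}^{-1/2})$. We construct an identical strategy with loss $O(N_1^{-1/2})$ for every $N_2\ge1$. It uses the same observations but depends on the team sizes. We then let the agents at each state be divided among $K$ mixed actions, which requires each agent to know its rank among the teammates at its state. With $m$ actions, the worst-case loss drops from order $N_1^{-1/2}$ to order $N_1^{-1}$ exactly when $K$ reaches the maximal cp-rank of $m\times m$ completely positive matrices. We also determine how the loss decays for larger $K$, up to constants in the exponent, and show that the rate $N_1^{-1/2}$ cannot be improved under mean-field sharing alone.

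## 1 Introduction

Competition between large groups of cooperating agents is common in security, robotics and economics. A convenient model is the zero-sum mean-field team game of [Guan et al., 2023]. A Blue team of $N_1$ agents faces a Red team of $N_2$ agents, and all interactions pass through the two empirical state distributions. Theorem 4 of that paper takes an optimal strategy of the infinite-population game, gives it to every Blue agent, and bounds the loss by $O(\min\{N_1,N_2\}^{-1/2})$.

Two obstacles stand in the way of a better guarantee:

1. The infinite-population limit erases the *opponent's* fluctuations. When Red is small, the bound stays large however many agents Blue has.
2. Agents that sample from a common distribution cannot choose their *own* fluctuations separately from their mean behavior. Against an adversary these fluctuations can be harmful or useful, so those of an optimal strategy must be reproduced.

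### 1.1 Main Contributions

We retain the finite-population randomness and simplify only Blue's decision. A coordinator observes the two empirical distributions and divides the Blue agents at each state among at most $K$ mixed actions, called *roles*. For $K=1$ this is an identical strategy under mean-field sharing. For $K>1$ an agent also needs its rank among the teammates at its state.

Let $m\ge2$ be the number of Blue actions. Let $\kappa_m$ be the maximal cp-rank in order $m$ (Definition 2), so that $\kappa_2,\kappa_3,\kappa_4,\kappa_5=2,3,4,6$. Put

$$\omega_2(K)=K,\qquad \omega_m(K)=K^{1/(m-1)}\log K\quad(m\ge3).$$

For a fixed horizon and under the Lipschitz assumptions of [Guan et al., 2023], Theorems 1 and 2 give the following rates.

| Blue strategy | Upper bound on the loss | Worst-case lower bound |
|---|---|---|
| Identical, [Guan et al., 2023] | $O(\min\{N_1,N_2\}^{-1/2})$ | |
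| Identical, this paper | $O(N_1^{-1/2})$ | $\Omega(N_1^{-1/2})$ |
| $K<\kappa_m$ roles | $O(N_1^{-1/2})$ | $\Omega(N_1^{-1/2})$ |
| $K\ge\kappa_m$ roles | $O(e^{-c\,\omega_m(K)}/N_1)$ | $e^{-C\omega_m(K)}/N_1$, if $N_1\ge2^mK$ |

Our upper bounds do not depend on $N_2$ or on the sizes of Red's state and action spaces. Without any continuity assumption, bounded rewards still give a loss of $O(e^{-c\,\omega_m(K)})$.

The benchmark throughout is the backward-induction lower value used in the proof of [Guan et al., 2023, Theorem 4]. Remark 1 explains why it must be distinguished from the max-min value over memoryless strategies. Our dynamic program depends on $N_1$ and $N_2$, although its number of state and decision variables does not.

### 1.2 Related Work

**Mean-field teams and team games.** Mean-field sharing was studied in [Arabneydi and Mahajan, 2014], using the coordinator of [Nayyar et al., 2013]. For competing teams, square-root bounds appear in [Guan et al., 2023; Subramanian et al., 2023; Shao et al., 2024], and they require every team to be large. Optimizing over identical policies directly in the finite game is considered in [Jeloka et al., 2025], building on the bound of Guan et al. Our case $K=1$ uses the policy averaging of [Guan et al., 2023, Lemma 3], but applies it to the finite-population value function.

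**Rates beyond the square root.** Gaps of order $1/N$, up to logarithms, are known under additional conditions for restless bandits through a Gaussian correction [Yan et al., 2024] and for weakly coupled decision processes [Hong et al., 2026]. Those problems have no adversary, so the controller gains nothing by randomizing. The threshold found here comes from the need to randomize correctly.

**Poisson multinomial distributions.** The action counts of independent agents have a Poisson multinomial law. Moment matching for such laws is a standard tool in anonymous games [Daskalakis and Papadimitriou, 2015; Daskalakis et al., 2016]. Closest to our work, [Diakonikolas et al., 2016a,b] show that polylogarithmically many distinct summands in $1/\varepsilon$ give total variation error $\varepsilon$. We borrow their Fourier method and an argument of [Görlach et al., 2016]. A total variation error $\varepsilon$ can cost order $\varepsilon\sqrt n$ in Wasserstein distance for $n$ summands, whereas we need Wasserstein bounds uniform in $n$. General Wasserstein central limit theorems without logarithmic loss were recently proved in [Fang et al., 2026]. We claim no novelty for our Gaussian estimate (Lemma 1), and include an elementary proof.

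### 1.3 Road Map

1. Section 2 defines the game and the benchmark.
2. Section 3 approximates arbitrary action profiles by profiles with few roles.
3. Section 4 constructs the coordinator's strategy.
4. Section 5 proves the guarantees, and Section 6 gives the examples showing that they are tight.

The longer probabilistic proofs are in the appendices.

### 1.4 Notations

We write $[n]=\{1,\dots,n\}$, and $\mathcal P(E)$ for the distributions on a finite set $E$. On $\mathbb R^m$ we use the basis $\mathbf e_1,\dots,\mathbf e_m$ and the norm $\|s\|=\frac12\|s\|_1$. The associated Wasserstein distance is

$$W(S,S')=\sup\{|\mathbb Eh(S)-\mathbb Eh(S')|:\ h\text{ is 1-Lipschitz}\}.$$

It equals the least value of $\mathbb E\|S-S'\|$ over couplings, and it is subadditive over independent sums. Total variation distance is $d_{\rm TV}$. The positive constants $c,C$ depend only on $m$ and may change from line to line.

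## 2 Problem Formulation

Blue agents have finite state and action spaces $\mathcal X$ and $\mathcal U=[m]$. Red agents have finite spaces $\mathcal Y$ and $\mathcal V$. A joint state $z=(\mathbf x,\mathbf y)\in\mathcal X^{N_1}\times\mathcal Y^{N_2}$ has empirical distributions (EDs) $\mu\in\mathcal P(\mathcal X)$ and $\nu\in\mathcal P(\mathcal Y)$. We abbreviate $\Delta=\mathcal P(\mathcal U)$ and suppress any dependence of the data on the ratio of team sizes.

### 2.1 Dynamics

Given the past and the current actions, agents move independently. The Blue kernel is $f_t(\cdot|x,u,\mu,\nu)$ and the Red kernel is $g_t(\cdot|y,v,\mu,\nu)$.

**Assumption 1.** For all arguments,

$$\|f_t(\cdot|x,u,\mu,\nu)-f_t(\cdot|x,u,\mu',\nu')\|_1\le L_f\big(d_{\rm TV}(\mu,\mu')+d_{\rm TV}(\nu,\nu')\big),$$

and $g_t$ satisfies the same inequality with constant $L_g$.

### 2.2 Reward Structure

At each time $t=0,\dots,T$, Red pays Blue $r_t(\mu_t,\nu_t)\in[-R_{\max},R_{\max}]$.

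**Assumption 2.** For all arguments,

$$|r_t(\mu,\nu)-r_t(\mu',\nu')|\le L_r\big(d_{\rm TV}(\mu,\mu')+d_{\rm TV}(\nu,\nu')\big).$$

### 2.3 Information Structure

An *unrestricted* Blue strategy maps the history of all states and past actions to a profile $\mathbf p=(p_1,\dots,p_{N_1})\in\Delta^{N_1}$. Unrestricted Red strategies are defined likewise. Given the history, all agents of both teams sample their actions independently.

The *mean-field sharing* classes $\Phi^{N_1}$ and $\Psi^{N_2}$ of [Guan et al., 2023] consist of the strategies in which an agent's distribution depends only on its index, the time, its state and the current EDs. Such a strategy is *identical* if it does not depend on the index.

**Definition 1.** A profile has *$K$ roles* at $\mathbf x$ if $\{p_i:x_i=x\}$ has at most $K$ elements for every $x$. A *$K$-role coordination strategy* maps $(t,\mu,\nu)$ to distributions $\pi_{x,k}\in\Delta$ and nonnegative integers $n_{x,k}$, for $x\in\mathcal X$ and $k\in[K]$, with $\sum_kn_{x,k}=N_1\mu(x)$. The agents at $x$ are ranked by index. The first $n_{x,1}$ use $\pi_{x,1}$, the next $n_{x,2}$ use $\pi_{x,2}$, and so on.

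For $K=1$ ranks are not used, and these are exactly the identical strategies.

### 2.4 Optimization Problem

Let $J^{\phi,\psi}(z)=\mathbb E\sum_{t=0}^Tr_t(\mu_t,\nu_t)$ for the initial joint state $z$. The *guarantee* of $\phi$ and the *lower value* are

$$\underline J^{\phi}(z)=\inf_\psi J^{\phi,\psi}(z),\qquad \underline J^{N*}(z)=\sup_\phi\underline J^\phi(z),\tag{1}$$

where both optimizations are over unrestricted strategies. The *loss* of $\phi$ is $\underline J^{N*}-\underline J^\phi$. A loss of at most $\epsilon$ implies in particular

$$\min_{\psi\in\Psi^{N_2}}J^{\phi,\psi}\ge\underline J^{N*}-\epsilon .$$

**Remark 1.** Guan et al. introduce the lower value as a max-min over $\Phi^{N_1}\times\Psi^{N_2}$, but the proof of their Lemma 6 evaluates it by backward induction on joint states. That induction computes (1), by Lemma 5 below, so their proof bounds the loss as defined here. The two definitions agree for $T=1$. For longer horizons they can differ, and under the memoryless definition every identical strategy can lose a constant (Appendix A).

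## 3 Finite-Role Approximation

For $\mathbf p\in\Delta^n$, let $S_{\mathbf p}=\sum_i\xi_i$, where the $\xi_i$ are independent and $\mathbb P(\xi_i=\mathbf e_a)=p_{ia}$. This is the vector of action counts of $n$ agents. Call $\mathbf q\in\Delta^n$ *$K$-valued* if it has at most $K$ distinct entries, and set

$$\mathcal E_K=\sup_{n}\ \sup_{\mathbf p\in\Delta^n}\ \min_{\mathbf q\in\Delta^n\ K\text{-valued}}W(S_{\mathbf p},S_{\mathbf q}).$$

### 3.1 Matching Two Moments

Let $M(\mathbf p)=\sum_ip_ip_i^\top$. For a symmetric matrix $M$ with nonnegative entries, define

$$G_M=M\mathbf 1+\sum_{a<b}\sqrt{M_{ab}}\,\zeta_{ab}(\mathbf e_a-\mathbf e_b),$$

where the $\zeta_{ab}$ are independent standard normal variables. The vectors $S_{\mathbf p}$ and $G_{M(\mathbf p)}$ have the same mean and covariance.

**Lemma 1.** For all $n$ and $\mathbf p\in\Delta^n$, we have $W(S_{\mathbf p},G_{M(\mathbf p)})\le C$.

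*Proof.* See Appendix B. ∎

The question is therefore how many roles are needed to reproduce $M(\mathbf p)$.

**Definition 2.** A matrix is *completely positive* if it equals $\sum_kb_kb_k^\top$ for finitely many entrywise nonnegative vectors $b_k$. Its *cp-rank* is the least number of terms in such a sum. The largest cp-rank of an $m\times m$ completely positive matrix is $\kappa_m$.

Carathéodory's theorem gives $\kappa_m\le m(m+1)/2$. It is known that $\kappa_m=m$ for $m\le4$ [Berman and Shaked-Monderer, 2003], that $\kappa_5=6$ [Shaked-Monderer et al., 2013], and that $\kappa_m=m^2/2+O(m^{3/2})$ [Bomze et al., 2015]. Our proofs do not use these values.

**Lemma 2.** If $M$ is completely positive and $\mathbf 1^\top M\mathbf 1=n$ is a positive integer, some $\kappa_m$-valued $\mathbf q\in\Delta^n$ satisfies $\sum_{a,b}|M(\mathbf q)_{ab}-M_{ab}|\le\kappa_m$. Consequently, $\mathcal E_{\kappa_m}\le C$.

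*Proof.* Normalize the vectors in a shortest factorization to write $M=\sum_kc_k\pi_k\pi_k^\top$, with at most $\kappa_m$ terms, $\pi_k\in\Delta$ and $c_k>0$. Then $\sum_kc_k=n$. Choose nonnegative integers $n_k$ with sum $n$ and $|n_k-c_k|\le1$, and let $\mathbf q$ contain $n_k$ copies of $\pi_k$. The entries of $\pi_k\pi_k^\top$ sum to one, which proves the first claim.

Using the same normal variables in both vectors gives

$$W(G_M,G_{M'})\le\|(M-M')\mathbf 1\|+\sum_{a<b}|M_{ab}-M'_{ab}|^{1/2}.$$

Take $M=M(\mathbf p)$ and $M'=M(\mathbf q)$, and apply Lemma 1 twice. ∎

### 3.2 Matching Higher Moments

Additional roles reduce the constant rapidly, and the next two lemmas identify the speed.

**Lemma 3.** For $K\ge\kappa_m$, we have $\mathcal E_K\le Ce^{-c\,\omega_m(K)}$.

**Lemma 4.** For $K\ge2$ and $n\ge2^mK$, some $\mathbf p\in\Delta^n$ satisfies $d_{\rm TV}(S_{\mathbf p},S_{\mathbf q})\ge e^{-C\omega_m(K)}$ for every $K$-valued $\mathbf q\in\Delta^n$.

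The proofs are in Appendices C and D.

## 4 Zero-Sum Game with a Role-Assigning Coordinator

Define $V^K_T(z)=r_T(\mu,\nu)$ and, for $t<T$,

$$V^K_t(z)=r_t(\mu,\nu)+\max_{\mathbf p\text{ with }K\text{ roles at }\mathbf x}\ \min_{\mathbf v\in\mathcal V^{N_2}}\mathbb E\big[V^K_{t+1}(Z_{t+1})\,\big|\,z,\mathbf p,\mathbf v\big].\tag{2}$$

The maximum exists because the objective is continuous and the domain is compact. For $K=N_1$ every profile is allowed, and we write $V_t=V_t^{N_1}$.

**Lemma 5.** The function $V_t^K$ depends on $z$ only through its EDs. Every strategy $\phi$ that always uses $K$ roles satisfies $\underline J^\phi\le V_0^K$, and a $K$-role coordination strategy $\alpha^K$ attains equality. In particular, $\underline J^{N*}=V_0$.

*Proof.* Relabeling the agents within a team permutes the admissible decisions and preserves the law of the next EDs. The first claim follows by backward induction. By the same symmetry, the inner minimum in (2) depends on $\mathbf p$ only through the distributions used at each state and their multiplicities. A maximizing choice of these is a function of $(t,\mu,\nu)$, and it defines $\alpha^K$.

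Consider the process $\sum_{s<t}r_s(\mu_s,\nu_s)+V_t^K(Z_t)$. Under $\alpha^K$ it is a submartingale for every Red strategy, since the teams sample independently. Against any $\phi$ with $K$ roles, Red can compute Blue's profile from the history and play a minimizing $\mathbf v$. The process is then a supermartingale. ∎

Blue's decision in (2) has at most $|\mathcal X|Km$ free parameters. Red's decision matters only through its $|\mathcal Y||\mathcal V|$ state-action counts. We denote the loss of $\alpha^K$ by

$$\epsilon_K(z)=V_0(z)-V_0^K(z).$$

It is nonnegative and nonincreasing in $K$, and no strategy with $K$ roles has a smaller loss.

## 5 Main Results

### 5.1 Lipschitz Continuity of the Finite-Population Value

Set

$$\ell_T=L_r,\qquad \ell_t=L_r+\Big(1+\frac{L_f+L_g}2\Big)\ell_{t+1},\qquad L=\sum_{t=1}^T\ell_t.$$

**Lemma 6.** Under Assumptions 1 and 2, for all $N_1,N_2\ge1$,

$$|V_t(z)-V_t(z')|\le\ell_t\big(d_{\rm TV}(\mu,\mu')+d_{\rm TV}(\nu,\nu')\big).$$

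*Proof.* Let

$$D(z,z')=\frac{\#\{i:x_i\ne x_i'\}}{N_1}+\frac{\#\{j:y_j\ne y_j'\}}{N_2}.$$

This is at least the sum of the two total variation distances, with equality after a suitable relabeling. It therefore suffices to prove the bound $\ell_tD(z,z')$, which holds at $t=T$.

Suppose it holds at $t+1$. Use the same $\mathbf p$, the same $\mathbf v$ and the same sampled actions from $z$ and $z'$. Couple each agent's two transitions maximally, independently across agents. A Blue agent with $x_i=x_i'$ reaches different states with probability at most $L_fD(z,z')/2$, and similarly for Red. Hence

$$\mathbb E D(Z_{t+1},Z_{t+1}')\le\Big(1+\frac{L_f+L_g}2\Big)D(z,z').$$

This bound is uniform in $(\mathbf p,\mathbf v)$, and the decision sets defining $V_t$ do not depend on $z$. Taking the max-min and adding the reward completes the induction. ∎

### 5.2 Performance Guarantees

**Theorem 1.** The following hold for all $N_1,N_2\ge1$ and every initial joint state.

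(i) Under Assumptions 1 and 2, the identical mean-field sharing strategy $\alpha^1$ satisfies

$$\epsilon_1\le L\sqrt{|\mathcal X|/N_1}.$$

(ii) Under Assumptions 1 and 2, for every $K\ge\kappa_m$,

$$\epsilon_K\le\frac{CL|\mathcal X|}{N_1}\,e^{-c\,\omega_m(K)}.$$

(iii) Without either assumption, for every $K\ge\kappa_m$,

$$\epsilon_K\le CT^2R_{\max}|\mathcal X|\,e^{-c\,\omega_m(K)}.$$

*Proof.* Suppose that for every $z$ and $\mathbf p$ there is a profile $\mathbf q$ with $K$ roles such that

$$\big|\mathbb E[V_{t+1}|z,\mathbf p,\mathbf v]-\mathbb E[V_{t+1}|z,\mathbf q,\mathbf v]\big|\le a_t\quad\text{for all }\mathbf v.\tag{3}$$

Choose $\mathbf p$ optimal for $V_t(z)$ and use $\mathbf q$ in (2). This gives

$$\max_z(V_t-V_t^K)\le a_t+\max_z(V_{t+1}-V_{t+1}^K),$$

and thus $\epsilon_K\le\sum_{t<T}a_t$. It remains to establish (3) in each case.

(i) Let $q_i$ be the average of $p_j$ over the agents with $x_j=x_i$. Under either profile, the next Blue ED is an average of $N_1$ independent basis vectors, and it has the same mean $\bar\mu$. Its $x$-coordinate has variance at most $\bar\mu(x)/N_1$, so

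$$\mathbb E\,d_{\rm TV}(\mu_{t+1},\bar\mu)\le\frac12\sum_x\sqrt{\bar\mu(x)/N_1}\le\frac12\sqrt{|\mathcal X|/N_1}.$$

Given $z$ and $\mathbf v$, the next Red ED is independent of the next Blue ED, and its law does not depend on Blue's profile. We may therefore use the same next Red ED in both expectations. Lemma 6 gives (3) with $a_t=\ell_{t+1}\sqrt{|\mathcal X|/N_1}$.

(ii) Let $\mathbf p^x$ be the profile of the agents at $x$. Replace it by a $K$-valued $\mathbf q^x$ with $W(S_{\mathbf p^x},S_{\mathbf q^x})\le\mathcal E_K$. This choice does not depend on $\mathbf v$.

Fix $\mathbf v$, and let $H$ be the conditional expectation of $V_{t+1}$ given Blue's sampled actions. By symmetry, $H$ is a function of the action counts $(s_x)_{x\in\mathcal X}$. Changing one action affects only that agent's transition, so it changes $H$ by at most $\ell_{t+1}/N_1$. Therefore

$$|H(s)-H(s')|\le\frac{\ell_{t+1}}{N_1}\sum_x\|s_x-s_x'\|.$$

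Couple the counts optimally at each state, independently across states. This gives $a_t=\ell_{t+1}|\mathcal X|\mathcal E_K/N_1$, and Lemma 3 applies.

(iii) Use the same $\mathbf q$ and the same coupling. Distinct count vectors with equal totals are at distance at least one, so $\mathbb P(s\ne s')\le|\mathcal X|\mathcal E_K$. Since $|H|\le TR_{\max}$, we may take $a_t=2TR_{\max}|\mathcal X|\mathcal E_K$. ∎

**Remark 2.** Rounding every role to a distribution with entries in $N_1^{-1}\mathbb Z$ changes at most $m$ sampled actions in expectation under a maximal coupling. This adds at most $mL/N_1$ to the bound in (ii). For fixed state and action spaces, a strategy with loss $O(1/N_1)$ can thus be found by enumeration in (2) with $K=\kappa_m$. Computing the laws of the next EDs by convolution, this takes polynomially many arithmetic operations in $N_1$, $N_2$ and $T$.

### 5.3 Tightness

**Theorem 2.** Fix $m\ge2$.

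(i) There is a single game with $T=1$, satisfying Assumptions 1 and 2, with the following property. For all $K<\kappa_m$, $N_1\ge C$ and $N_2\ge1$, some initial joint state has $\epsilon_K\ge c/\sqrt{N_1}$.

(ii) For all $K\ge2$ and $N_1\ge2^mK$, there is a game satisfying Assumptions 1 and 2 with $T=1$, $|\mathcal X|=m$ and $L=1$, in which for every $N_2\ge1$ some initial joint state has $\epsilon_K\ge e^{-C\omega_m(K)}/N_1$. Its reward and Red's spaces depend on $K$ and $N_1$.

The proof is given in Sections 6.1 and 6.2. Because $T=1$, it applies to both definitions of the lower value in Remark 1.

## 6 Examples

The first two examples share a construction. Take a finite family of Lipschitz functions $(h_y)_{y\in\mathcal Y}$ on $\mathcal P(\mathcal X)$, which we call tests. Let $T=1$ and $\mathcal V=\mathcal Y$, and let each Red agent move to the state named by its action. Set

$$r_0=0,\qquad r_1(\mu,\nu)=\sum_y\nu(y)h_y(\mu).$$

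Assumption 2 holds. Since the teams sample independently, the guarantee of a Blue profile is $\min_y\mathbb Eh_y(\mu_1)$ for every $N_2$. In all examples the kernels ignore the EDs, so Assumption 1 holds too.

### 6.1 Example 1: Fewer than $\kappa_m$ Roles

*Proof of Theorem 2(i).* Fix a completely positive $M^*$ of cp-rank $\kappa_m$ with $\mathbf 1^\top M^*\mathbf 1=1$, and put $\lambda^*=M^*\mathbf 1$. Let $\mathcal X=[m]\cup\{+,-,0\}$. An agent in $[m]$ moves to the state named by its action. An agent in $\{+,-\}$ moves to $+$ or $-$ by a fair coin. State $0$ is absorbing. With $n=\lfloor N_1/2\rfloor$, start $n$ agents at $1$, another $n$ at $+$, and any remaining agent at $0$.

For $A\subseteq[m]$, define

$$D_A(\mu)=\mu(A)-\lambda^*(A)\mu([m]),\qquad \sigma_A(M)=\Big(\sum_{a\in A,\,b\notin A}M_{ab}\Big)^{1/2},$$

$$F_A(\mu)=|D_A(\mu)|-\sigma_A(M^*)\,|\mu(+)-\mu(-)|.$$

The tests are all the functions $\pm D_A$ and $\pm F_A$. They do not depend on the team sizes.

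Suppose the agents at state $1$ use $\mathbf p\in\Delta^n$. Put $\bar M=M(\mathbf p)/n$ and $b_A=\sqrt n\,\big((\bar M\mathbf 1)(A)-\lambda^*(A)\big)$. Apply Lemma 1 to these agents and to the fair coins. With $\zeta$ standard normal, we obtain, uniformly in $\mathbf p$,

$$\begin{aligned}\frac{N_1}{\sqrt n}\,\mathbb ED_A&=b_A,\\ \frac{N_1}{\sqrt n}\,\mathbb EF_A&=\mathbb E|b_A+\sigma_A(\bar M)\zeta|-\sigma_A(M^*)\mathbb E|\zeta|+O(n^{-1/2}).\end{aligned}\tag{4}$$

Lemma 2, applied to $nM^*$, provides a profile with $\bar M-M^*=O(1/n)$. Both right-hand sides in (4) are then $O(n^{-1/2})$. Hence $V_0\ge-C/N_1$.

Now let $\mathbf p$ be $K$-valued with $K<\kappa_m$, and write its guarantee as $-\eta\sqrt n/N_1$. By (4), for every $A$,

$$|b_A|\le\eta,\qquad|\sigma_A(\bar M)-\sigma_A(M^*)|\le C(\eta+n^{-1/2}).\tag{5}$$

The continuous map $\Gamma(M)=(M\mathbf 1,(\sigma_A(M))_A)$ is injective on symmetric nonnegative matrices. Indeed, $2M_{ab}=\sigma_{\{a\}}^2+\sigma_{\{b\}}^2-\sigma_{\{a,b\}}^2$ for $a\ne b$, and the row sums then determine the diagonal.

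The matrix $\bar M$ is a convex combination of $\kappa_m-1$ matrices $\pi\pi^\top$ with $\pi\in\Delta$. These combinations form a compact set that excludes $M^*$. Thus $\|\Gamma(\bar M)-\Gamma(M^*)\|_\infty\ge c$. By (5), $\eta$ is bounded below by a positive constant for large $n$. Therefore $\epsilon_K\ge c/\sqrt{N_1}-C/N_1$, which proves the claim. ∎

### 6.2 Example 2: Any Number of Roles

*Proof of Theorem 2(ii).* Let $\mathcal X=[m]$. All agents start at $1$ and move to the state named by their action. Take $\mathbf p$ from Lemma 4 with $n=N_1$. For each set $B$ of count vectors, define

$$h_B(s/N_1)=\frac{\mathbb 1\{s\in B\}-\mathbb P(S_{\mathbf p}\in B)}{N_1}.$$

This function is 1-Lipschitz on the EDs. Extend it to a 1-Lipschitz function on $\mathcal P(\mathcal X)$ and truncate it to $[-1/N_1,1/N_1]$. With these tests we may take $L=L_r=1$.

A profile $\mathbf q$ guarantees exactly $-d_{\rm TV}(S_{\mathbf p},S_{\mathbf q})/N_1$. Hence $V_0=0$, and Lemma 4 gives the result. ∎

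### 6.3 Example 3: The Infinite-Population Strategy

Theorem 1(i) does not hold for the strategy of [Guan et al., 2023]. Let $T=1$. Blue agents move to $0$ or $1$ as they choose, and Red agents move to $0$ or $1$ by fair coins. Put $r_0=0$ and

$$r_1(\mu,\nu)=\mu(1)\big(|\nu(1)-\tfrac12|-\delta\big),\qquad\delta=\tfrac12\mathbb E|\nu_1(1)-\tfrac12|\ge c/\sqrt{N_2}.$$

We may take $L_r=1$. In the infinite-population game the reward is $-\delta\mu(1)$, so its optimal strategy sends nobody to state $1$ and earns zero. In the finite game, sending everybody earns $\delta$. The loss is at least $c/\sqrt{N_2}$ for every $N_1$.

### 6.4 Example 4: Mean-Field Sharing Alone

Some information beyond mean-field sharing is necessary for Theorem 1(ii).

**Proposition 1.** There is a game with $T=2$, satisfying Assumptions 1 and 2, in which for $N_1\ge C$ every strategy in $\Phi^{N_1}$, identical or not, has loss at least $c/\sqrt{N_1}$.

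*Proof.* Let $\mathcal X=\{0,1,+,-\}$. At time $0$, every Blue agent moves to $0$ or $1$ by a fair coin. At time $1$, agents at $1$ choose between $+$ and $-$, and the others stay. The only reward is $r_2=-|\mu(+)-\mu(-)|$. Splitting the agents at $1$ evenly shows that $\underline J^{N*}\ge-1/N_1$.

Fix a strategy in $\Phi^{N_1}$, and let $A$ be the set of agents at state $1$ at time $1$. Condition on $|A|=j\in[N_1/4,3N_1/4]$. This range has probability at least $1/2$ when $N_1\ge8$. The set $A$ is uniform, and the sign $s_i$ that agent $i$ would choose at state $1$ can be sampled independently of $A$. Condition on these signs, and put $Z=\sum_{i\in A}s_i$.

If $|\sum_is_i|\ge N_1/2$, then $\mathbb E|Z|\ge j/2$. Otherwise there are at least $N_1/4$ disjoint pairs of agents with opposite signs. Let $B$ count the pairs with exactly one member in $A$, so that $\mathbb EB\ge cN_1$. Given $A$ up to swaps within pairs, $Z$ is a constant plus $B$ independent fair signs. Symmetry and Khintchine's inequality give

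$$\mathbb E|Z|\ge c\,\mathbb E\sqrt B\ge c\,\mathbb EB/\sqrt{N_1}\ge c\sqrt{N_1}.$$

The reward is $-|Z|/N_1$, and the claim follows. ∎

## 7 Conclusion

For Lipschitz games with a fixed horizon, the loss relative to the backward-induction lower value can be bounded in terms of a team's own size alone. Identical strategies achieve order $N_1^{-1/2}$. When agents know their local ranks, $\kappa_m$ roles per state are necessary and sufficient for order $N_1^{-1}$ in the worst case. We have not addressed the different benchmark in which both teams have memory but only decentralized observations.

## Appendix A: The Memoryless Lower Value

Let $N_1$ be even and $T=3$, and let all state and action spaces be $\{0,1\}$. Blue agents always move to their chosen action. Red agents stay at $0$ until the last transition, when they move to their chosen action. The only reward is $r_3=|\mu(1)-\nu(1)|$. Assumptions 1 and 2 hold.

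Consider the following strategy in $\Phi^{N_1}$.

1. At time $0$, agent $1$ moves to a fair random bit $b$ and the others move to $0$.
2. At time $1$, agent $i$ reads $b$ from the ED and moves to $b+i\bmod2$.
3. At time $2$, agent $i$ moves to $x_i+i\bmod2$, which equals $b$.

Since $\mu_2=(\frac12,\frac12)$ for both values of $b$, the last move of any strategy in $\Psi^{N_2}$ is independent of $b$. The memoryless max-min value is therefore at least $1/2$.

Against an identical Blue strategy, Red can compute the conditional mean of $\mu_3(1)$ from the EDs at time $2$. If each Red agent moves to $1$ with that probability, the payoff is at most $\frac12(N_1^{-1/2}+N_2^{-1/2})$.

## Appendix B: Proof of Lemma 1

We use Lindeberg's replacement method, with smoothing supplied by the classical Bernoulli-part decomposition.

For a pair $\beta=\{a,b\}$ with $a<b$, put $\mathbf d_\beta=\mathbf e_a-\mathbf e_b$ and

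$$w_{i\beta}=p_{ia}p_{ib},\qquad w_\beta(I)=\sum_{i\in I}w_{i\beta},\qquad w_\beta=w_\beta([n]).$$

Let $\tilde\xi_i=p_i+\sum_\beta\sqrt{w_{i\beta}}\,\zeta_{i\beta}\mathbf d_\beta$, with independent standard normal $\zeta_{i\beta}$. This vector has the mean and covariance of $\xi_i$, and $\sum_i\tilde\xi_i$ has the law of $G_{M(\mathbf p)}$.

Let $U=\sum_\beta(U_\beta+U'_\beta)\mathbf d_\beta$, with independent uniform variables on $[0,1]$. By mollification, it suffices to consider a smooth 1-Lipschitz $h$ with bounded second and third derivatives. Adding $U$ changes an expectation of $h$ by at most $C$. Define

$$Z_i=U+\sum_{j<i}\tilde\xi_j+\sum_{j>i}\xi_j,\qquad h_i(s)=\mathbb Eh(s+Z_i).$$

By telescoping, it remains to show that $\sum_i|\mathbb Eh_i(\xi_i)-\mathbb Eh_i(\tilde\xi_i)|\le C$.

*Step 1: smoothing in one direction.* Define

$$\tau_\beta(Z)=\sup_{u\ne0}\frac{2\,d_{\rm TV}(Z+u\mathbf d_\beta,Z)}{|u|}.$$

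This quantity is convex in the law of $Z$ and does not increase when an independent vector is added. If a scalar $X$ has a unimodal density bounded by $\rho$, then $\tau_\beta(X\mathbf d_\beta)\le2\rho$.

Let $Z$ be $U_\beta\mathbf d_\beta$ plus one of $\xi_j,\tilde\xi_j$ for each $j\in I$. We claim that

$$\tau_\beta(Z)\le C(1+w_\beta(I))^{-1/2}.\tag{6}$$

The uniform term gives $\tau_\beta(Z)\le2$, so assume $w_\beta(I)\ge1$. If the Gaussian summands carry at least half of $w_\beta(I)$, then $Z$ has an independent normal component along $\mathbf d_\beta$ with variance at least $w_\beta(I)/2$. This gives (6).

Otherwise the discrete summands carry at least half. Generate each such $\xi_j$ as a mixture: with probability $2w_{j\beta}$ it is uniform on $\{\mathbf e_a,\mathbf e_b\}$, and otherwise it has a residual law. This is possible because $w_{j\beta}\le\min\{p_{ja},p_{jb}\}$. Let $B$ count the uses of the first alternative, so that $\mathbb EB\ge w_\beta(I)$.

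Given the mixture choices, $Z$ has an independent component $(\mathrm{Bin}(B,\frac12)+U_\beta)\mathbf d_\beta$. Its scalar density is unimodal and at most $(B+1)^{-1/2}$. Moreover,

$$\mathbb E\frac1{B+1}=\int_0^1\mathbb Eu^B\,du\le\int_0^1e^{-(1-u)\mathbb EB}\,du\le\frac1{\mathbb EB}.$$

Convexity of $\tau_\beta$ and Jensen's inequality give (6).

*Step 2: third derivatives.* Fix pairs $\beta,\beta'$, possibly equal. Every $w_{j\beta}$ is at most $1/4$, so $[n]\setminus\{i\}$ can be split into two sets, each of $\beta$-weight at least $w_\beta/2-1$. One of them has $\beta'$-weight at least $w_{\beta'}/2-1$.

Apply (6) to that set in direction $\beta'$, using $U'_{\beta'}$, and to the other set in direction $\beta$, using $U_\beta$. Thus $Z_i=Z+Z'+Z''$ with independent terms and

$$\tau_\beta(Z)\le C(1+w_\beta)^{-1/2},\qquad\tau_{\beta'}(Z')\le C(1+w_{\beta'})^{-1/2}.$$

The function $Dh(\cdot)[y]$ is bounded by $\|y\|$. Hence the mixed difference of $Dh_i(\cdot)[y]$ with steps $u\mathbf d_\beta$ and $u'\mathbf d_{\beta'}$ is at most $\|y\|\,|uu'|\,\tau_\beta(Z)\tau_{\beta'}(Z')$ in absolute value. Letting the steps tend to zero gives

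$$|D^3h_i(s)[y,\mathbf d_\beta,\mathbf d_{\beta'}]|\le\frac{C\|y\|}{\sqrt{(1+w_\beta)(1+w_{\beta'})}}.$$

For $y=\sum_\beta y_\beta\mathbf d_\beta$, the Cauchy–Schwarz inequality then yields

$$|D^3h_i(s)[y,y,y]|\le C\|y\|\sum_\beta\frac{y_\beta^2}{1+w_\beta}.\tag{7}$$

*Step 3: replacement.* On the event $\xi_i=\mathbf e_a$, write $y=\xi_i-p_i=\sum_{b\ne a}p_{ib}(\mathbf e_a-\mathbf e_b)$. Then $\|y\|\le1$, and for $\beta=\{a,b\}$,

$$\mathbb Ey_\beta^2=p_{ia}p_{ib}^2+p_{ib}p_{ia}^2\le w_{i\beta}.$$

For $y=\tilde\xi_i-p_i$, the coefficients $y_\beta=\sqrt{w_{i\beta}}\,\zeta_{i\beta}$ satisfy $\mathbb E[\|y\|y_\beta^2]\le Cw_{i\beta}$.

Expand $h_i$ around $p_i$. The terms of order at most two cancel in expectation, and (7) gives

$$\sum_i|\mathbb Eh_i(\xi_i)-\mathbb Eh_i(\tilde\xi_i)|\le C\sum_\beta\frac{\sum_iw_{i\beta}}{1+w_\beta}\le C.\qquad∎$$

## Appendix C: Proof of Lemma 3

Put $d=m-1$. In this appendix and the next, we omit the last coordinate of distributions and count vectors. Thus $p_i\in\mathbb R_+^d$ and $S_{\mathbf p}\in\mathbb Z^d$. Two profiles of the same length *match to degree $k$* if $\sum_ip_i^\gamma=\sum_iq_i^\gamma$ for all multi-indices with $|\gamma|\le k$.

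### C.1 Preliminary Results

The first lemma adapts the perturbation argument of [Görlach et al., 2016, Theorem 14] to a simplex.

**Lemma 7.** Let $\mathcal C\subset\mathbb R^d$ be the convex hull of $d+1$ points, and let $k\ge1$. Every $\mathbf p\in\mathcal C^n$ is matched to degree $k$ by some $\mathbf q\in\mathcal C^n$ with at most $2^{d+1}k^d$ distinct entries.

*Proof.* Affine maps preserve matching. After lifting the points, we may therefore assume that $\mathcal C=\{0\le z_1\le\dots\le z_d\le1\}$. For $A>0$, minimize over $\mathcal C^n$ the function

$$\sum_{i,a}q_{ia}^{k+1}+A\sum_{|\gamma|\le k}\Big(\sum_iq_i^\gamma-\sum_ip_i^\gamma\Big)^2.$$

At a minimizer, its gradient in $q_i$ is $\nabla\Theta(q_i)$. Here $\Theta(z)$ is $\sum_az_a^{k+1}$ plus a polynomial of degree at most $k$, and it is the same for all $i$. Each $q_i$ is thus a critical point of $\Theta$ on the face whose relative interior contains it.

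A face of dimension $j$ is parametrized by the $j$ distinct coordinate values $t_1,\dots,t_j$ in $(0,1)$. The critical equations express each $t_b^k$ as a polynomial of total degree less than $k$. Modulo these equations, the monomials with all exponents below $k$ span all polynomials. There are consequently at most $k^j$ solutions on this face, and there are fewer than $2^{d+1}$ faces.

Comparison with $\mathbf p$ bounds the sum of squares by $nd/A$. Let $A\to\infty$ along a convergent subsequence of minimizers. The limit matches $\mathbf p$ and obeys the same bound on the number of distinct entries. ∎

**Lemma 8.** Let $\mathbf p,\mathbf q$ match to degree $k\ge32d+1$, with $\|p_i\|_1,\|q_i\|_1\le1-1/m$ for all $i$. Put $\lambda_a=\sum_ip_{ia}$, and let $0<\delta\le1/(4m)$ and $\Lambda>0$. Suppose each coordinate $a$ is either *heavy*, meaning $\lambda_a\ge\Lambda$, or *light*, meaning $p_{ia},q_{ia}\le\delta$ for all $i$. Then

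$$W(S_{\mathbf p},S_{\mathbf q})\le C\big((2m\delta)^{k-1}+e^{-c\Lambda\delta^2}\big)^{1/(16d)}.$$

*Proof.* *Step 1: characteristic functions.* This step follows the method of [Diakonikolas et al., 2016a]. For $\theta\in[-\pi,\pi]^d$, put

$$Q(\theta)=\sum_a\lambda_a\theta_a^2,\qquad u_i=\sum_ap_{ia}(e^{\mathrm i\theta_a}-1).$$

The characteristic function of $S_{\mathbf p}$ is $\varphi_{\mathbf p}=\prod_i(1+u_i)$. Since the omitted action has probability at least $1/m$,

$$|1+u_i|^2\le1-\frac2m\sum_ap_{ia}(1-\cos\theta_a).$$

Hence $|\varphi_{\mathbf p}|\le e^{-cQ}$. Also $\sum_i|u_i|^2\le Q$. Both bounds hold for $\mathbf q$ as well.

Suppose $|u_i|\le\rho\le1/2$ for all $i$ and both profiles. The two series for $\sum_i\log(1+u_i)$ agree through degree $k$, and each remainder is at most $Q\rho^{k-1}$. Using $|e^A-e^B|\le|A-B|\max\{|e^A|,|e^B|\}$, we get

$$|\varphi_{\mathbf p}-\varphi_{\mathbf q}|\le2Qe^{-cQ}\rho^{k-1}\le C\rho^{k-1}.\tag{8}$$

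If $|\theta_a|\le\delta$ for every heavy $a$, then (8) applies with $\rho=2m\delta$. Otherwise $Q\ge\Lambda\delta^2$. Therefore

$$\eta:=\sup_\theta|\varphi_{\mathbf p}-\varphi_{\mathbf q}|\le C(2m\delta)^{k-1}+2e^{-c\Lambda\delta^2}.\tag{9}$$

*Step 2: marginals.* Order the coordinates so that $\lambda_1\le\dots\le\lambda_d$. Let $D_a$ be the difference of the two marginal laws on coordinates $a,\dots,d$. Let $\eta_a\le\eta\le2$ be the supremum of the modulus of its Fourier transform.

Suppose $\lambda_a\ge16$ and $\theta_1=\dots=\theta_{a-1}=0$. If $\|\theta\|_\infty\le\lambda_a^{-1/4}$, apply (8) with $\rho=\lambda_a^{-1/4}$. Otherwise $Q\ge\sqrt{\lambda_a}$. Since $k-1\ge32d$, it follows that $\eta_a\le C\lambda_a^{-8d}$. Thus, for every value of $\lambda_a$,

$$\sqrt{\lambda_a}\,\eta_a^{1/(16d)}\le C.\tag{10}$$

Put $\sigma_b=\sqrt{1+\lambda_b}$. Parseval's identity and the bound $e^{-cQ}$ give $\|D_a\|_2^2\le C\eta_a/\prod_{b\ge a}\sigma_b$. For $R\ge1$, apply Cauchy–Schwarz on the box $\{|s_b-\lambda_b|\le R\sigma_b\text{ for all }b\ge a\}$ and Chebyshev's inequality outside it. This gives

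$$\|D_a\|_1\le CR^{d/2}\eta_a^{1/2}+2dR^{-2}.$$

If $\eta_a=0$, then $D_a=0$. Otherwise take $R=(2/\eta_a)^{1/(2d)}$. In both cases $\|D_a\|_1\le C\eta_a^{1/(4d)}$.

*Step 3: Lipschitz functions.* For a 1-Lipschitz $h$, write $h(s)-h(\lambda)=\sum_ah_a(s)$, where

$$h_a(s)=h(\lambda_1,\dots,\lambda_{a-1},s_a,\dots,s_d)-h(\lambda_1,\dots,\lambda_a,s_{a+1},\dots,s_d).$$

The function $h_a$ depends only on $s_a,\dots,s_d$, and $|h_a|\le|s_a-\lambda_a|$. Coordinate $a$ has mean $\lambda_a$ and variance at most $\lambda_a$ under both laws. Cauchy–Schwarz and (10) give

$$|\mathbb Eh(S_{\mathbf p})-\mathbb Eh(S_{\mathbf q})|\le\sum_a\sqrt{2\lambda_a\|D_a\|_1}\le C\sum_a\sqrt{\lambda_a}\,\eta_a^{1/(8d)}\le C\eta^{1/(16d)}.$$

Now use (9). ∎

### C.2 Construction of the Roles

By Lemma 2 and the monotonicity of $\mathcal E_K$, it suffices to treat $K$ larger than a constant depending on $m$. Divide the agents into $m$ groups according to a most likely action. Within each group, let that action be the omitted coordinate.

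Fix $\delta$ and $\Lambda$, to be chosen below. In each group, repeat the following step as long as possible. Find a coordinate $a$, not yet declared light, whose sum over the remaining agents is less than $\Lambda$. Declare it light and remove the agents with $p_{ia}>\delta$. At most $d\Lambda/\delta$ agents are removed from the group, and they keep their original distributions.

Every coordinate not declared light is now heavy. The remaining distributions lie in the polytope

$$\{p\ge0:\ \|p\|_1\le1-1/m,\ \ p_a\le\delta\text{ for light }a\}.$$

It is defined by at most $2d+1$ inequalities, so it has at most $C$ vertices. By Carathéodory's theorem, it is covered by at most $C$ convex hulls of $d+1$ vertices. Assign each remaining agent to a hull containing its distribution, and apply Lemma 7 in each hull. The resulting profile lies in the polytope and matches the remaining agents to degree $k$.

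Over all groups, the new profile $\mathbf q$ has at most $C_1(k^d+\Lambda/\delta)$ distinct entries, where $C_1$ depends only on $m$. Choose

$$k=\Big\lfloor\Big(\frac K{2C_1}\Big)^{1/d}\Big\rfloor,\qquad\Lambda=\frac{\delta K}{2C_1},\qquad\delta=\begin{cases}1/8,&m=2,\\K^{-1/10},&m\ge3.\end{cases}$$

Then $\mathbf q$ is $K$-valued, and Lemma 8 applies to the remaining agents of each group when $K$ is large.

For $m=2$, both terms in Lemma 8 are at most $Ce^{-cK}$. For $m\ge3$, they are at most $e^{-cK^{1/d}\log K}$ and $e^{-cK^{7/10}}$, and $1/d\le1/2<7/10$. Subadditivity of $W$ over the groups completes the proof. ∎

## Appendix D: Proof of Lemma 4

*The case $m=2$.* The order of this bound is known [Diakonikolas et al., 2016b], and we give a short proof. Let $k=K+1$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The polynomial $\mathsf T_k(2w+1)/\mathsf T_k(3)$ has $k$ zeros in $(-1,0)$ and equals one at $w=1$. It can therefore be written as $\prod_{i\le k}(1-p_i+p_iw)$ with $p_i\in(0,1)$. Set the other $p_i$ to zero, so that this polynomial is $\mathbb Ew^{S_{\mathbf p}}$.

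It takes the values $\pm1/\mathsf T_k(3)$ alternately at $k+1$ points of $[-1,0]$. If $2d_{\rm TV}(S_{\mathbf p},S_{\mathbf q})<1/\mathsf T_k(3)$, then $\prod_i(1-q_i+q_iw)$ has the same signs at these points, and hence at least $k$ distinct zeros. This is impossible for a $K$-valued $\mathbf q$. The claim follows from $\mathsf T_k(3)\le6^k$.

*The case $m\ge3$.* Let $k=\lfloor K^{1/d}\rfloor$ and $B=(k+1)^d$, so that $K<B\le2^dK\le n$. Let $p_1,\dots,p_B$ enumerate the grid $\{0,\dots,k\}^d/(dk)$, and set the other $p_i$ to zero.

Let $\mathbf q$ be $K$-valued, and put $\varepsilon=d_{\rm TV}(S_{\mathbf p},S_{\mathbf q})$. We may assume $\varepsilon\le1/4$. Then $\mathbb P(\|S_{\mathbf q}\|_1\le B)\ge3/4$. The variance of $\|S_{\mathbf q}\|_1$ is at most its mean, so Chebyshev's inequality gives $\sum_i\|q_i\|_1\le4B$.

As in [Diakonikolas et al., 2016a], we recover moments from a generating function. For $z\in\mathbb C^d$ with $\|z\|_\infty\le r=1/(100B)$, let

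$$F_{\mathbf q}(z)=\mathbb E\prod_a(1+z_a)^{S_{\mathbf q,a}}=\prod_i(1+q_i\cdot z).$$

For both profiles, $|F-1|\le e^{4Br}-1\le1/2$ and $\mathbb E(1+r)^{2\|S\|_1}\le e^{12Br}\le2$. Cauchy–Schwarz gives $|F_{\mathbf p}-F_{\mathbf q}|\le3\sqrt\varepsilon$, and hence $|\log F_{\mathbf p}-\log F_{\mathbf q}|\le6\sqrt\varepsilon$.

For $\gamma\ne0$, the coefficient of $z^\gamma$ in $\log F_{\mathbf q}$ is

$$\frac{(-1)^{|\gamma|+1}}{|\gamma|}\binom{|\gamma|}{\gamma}\sum_iq_i^\gamma.$$

Cauchy's estimate therefore gives

$$\Big|\sum_ip_i^\gamma-\sum_iq_i^\gamma\Big|\le6|\gamma|(100B)^{|\gamma|}\sqrt\varepsilon.\tag{11}$$

This also holds for $\gamma=0$, because the profiles have the same length.

Since $B>K$, some nonzero real polynomial $P$, of degree at most $k$ in each variable, vanishes at every $q_i$. Normalize its coefficients to have $\ell^1$ norm one. The coefficients of $P^2$ then have $\ell^1$ norm at most one, and (11) yields

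$$\sum_iP(p_i)^2\le12dk\,(100B)^{2dk}\sqrt\varepsilon.$$

On the other hand, each Lagrange basis polynomial of the grid is a product of $dk$ linear factors, each with coefficient norm at most $2dk$. Interpolating $P$ on the grid gives

$$1\le B(2dk)^{dk}\max_i|P(p_i)|.$$

Together, the last two inequalities give $\varepsilon\ge e^{-Ck\log(k+1)}\ge e^{-C\omega_m(K)}$. ∎
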